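# An Efron–Stein inequality for leaving a window out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efron–Stein inequality bounds the variance of a function of independent variables by the mean squared effects of deleting one variable at a time. We prove its counterpart for dependent sequences, in which windows of $\tau$ consecutive variables are deleted. For every square-integrable statistic, the mean squared effects of the windows add up to at least $\tau-\Lambda$ times the variance. The constant $\Lambda$ vanishes for independent data, and it is less than $7T_{\rm mix}$ for a Markov chain with any state space and any initial law. There is no remainder term, and Gaussian autoregressions show that $\Lambda$ cannot be lowered. Conversely, for every Markov kernel, the shortest window that supports such an inequality equals the total variation mixing time up to universal constants.

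It follows that the block jackknife is conservative, up to a factor $1-\Lambda/\tau$, for every statistic. The method also shows that every $\phi$-mixing Markov chain is interlaced $\rho$-mixing, which answers a question of Bradley, and it gives a substitute for Poissonization for Markov chains. We use these results to remove the bounded-differences assumption from the theory of next-token functional estimation.

## 1 Introduction

Let $X^n=(X_1,\dots,X_n)$ be a random sequence and $h=h(X^n)$ a square-integrable statistic. If the $X_i$ are independent, then (Efron and Stein, 1981; Steele, 1986)
$$
\operatorname{Var}(h)\le\sum_{i=1}^n\mathbb E\,(h-h_i)^2\tag{1}
$$
whenever each $h_i$ is computed without $X_i$. The inequality requires nothing of $h$, and it charges each observation only for its average effect. Two examples show why one wants the same tool for dependent data.

**Example 1: The jackknife.** Inequality (1) says that the jackknife does not underestimate variance on average, however irregular the statistic. For time series, Künsch (1989) proposed deleting blocks, and he justified the method for statistics with a good linear approximation. It is natural to ask whether the block jackknife also has a guarantee for all statistics.

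**Example 2: Next-token functionals.** Nakul, Muthukumar and Pananjady (2026) estimate quantities such as the probability that $X_{n+1}$ is new. Their estimator scores each $X_i$ against the sample with a window removed. They bound its variance by the worst-case effect of changing one observation. This excludes nearest-neighbor classifiers from their guarantee and gives a quadratic dependence on the count for count functionals. They list both issues as open.

Earlier general bounds for dependent data are of two kinds. Coupling methods need only that the process forgets its past, but the resulting inequalities use worst-case differences (Marton, 1996; Chazottes and Redig, 2009; Paulin, 2015; Dedecker and Gouëzel, 2015). Methods from statistical mechanics give average-case inequalities like (1), but they need weak dependence under conditioning from both sides (Lu and Yau, 1993; Wu, 2006; Peyre, 2010; Caputo, Menz and Tetali, 2015). On large alphabets, that requirement fails even for chains that mix in two steps.

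The closest result we know is Theorem 2 of Skorski (2026). It uses coupling to bound the variance of the missing mass of a Markov chain by a weighted sum of mean squared deletion effects, taken over windows of *all* lengths. Under dependence, the effect of a long window cannot in general be bounded by the effects of its subwindows. Such a bound therefore does not give an inequality at one window length, which is what a jackknife computes.

### 1.1 Contributions and organization

- **General upper bound.** Theorem 1 extends (1) to windows of a single length. Its constant is sharp, and for Markov chains it is controlled by the mixing time alone.
- **Matching converse.** Theorem 2 shows that for each Markov kernel the critical window length is of order $T_{\rm mix}$. The total variation mixing time is thus characterized by a Poincaré inequality on trajectories.
- **Decoupling.** Theorem 3 controls the correlations among arbitrary functions of different sets of times, and among arbitrary functions of the visits to different states. It answers Question 5 of Bradley (2005).
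- **Concrete functionals.** We obtain guarantees for the block jackknife, U-statistics of any order, occupancy counts and next-token estimators.

Section 2 defines the dependence coefficient, Section 3 states the theorems, and Section 4 applies them. Section 5 proves Theorem 1, and Section 6 lists open questions. Appendix A contains the other proofs.

### 1.2 Notation

All variables take values in standard Borel spaces. We write $[n]=\{1,\dots,n\}$, $X_A=(X_i)_{i\in A}$, and $\|\cdot\|$ for the $L^2$ norm. The symbol $\lesssim$ hides a universal constant.

For $j\in\mathbb Z$, let $\mathcal F_j=\sigma(X_i:i\in[n],\ i\le j)$, $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$ and $\Delta_j=\mathbb E_j-\mathbb E_{j-1}$. The $\Delta_j$ are mutually orthogonal projections that vanish for $j\notin[n]$, and $\operatorname{Var}(h)=\sum_j\|\Delta_jh\|^2$.

## 2 Background and problem formulation

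### 2.1 Windows

For an integer $\tau\ge1$ and $i\in\mathbb Z$, put
$$
\mathcal D_i=\{i,\dots,i+\tau-1\}\cap[n],\qquad \mathcal I_i=[n]\setminus\mathcal D_i .
$$
The nonempty windows are those with $2-\tau\le i\le n$, and each index lies in exactly $\tau$ of them. Define
$$
J_\tau(h)=\sum_{i=2-\tau}^n\mathbb E\operatorname{Var}(h\mid X_{\mathcal I_i}).
$$
This is the minimum of $\sum_i\mathbb E(h-h_i)^2$ over functions $h_i$ of $X_{\mathcal I_i}$. For independent data, $\tau\operatorname{Var}(h)\le J_\tau(h)$, with equality for sums. We ask how much of the factor $\tau$ survives dependence.

### 2.2 Assumptions on the stochastic process

For integers $s<e$, let $\mathcal G_{s,e}$ be the space of square-integrable functions of $(X_i:i\le s\text{ or }i\ge e)$.

**Definition 1 (Anticipation coefficient).** Set $\lambda(0)=1$. For $m\ge1$, let $\lambda(m)$ be the smallest nonnegative constant such that
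$$
\|(\mathbb E_{e-m}-\mathbb E_s)g\|\le\lambda(m)\,\|(\mathbb E_e-\mathbb E_s)g\|
\quad\text{for all }s\le e-m\text{ and }g\in\mathcal G_{s,e}.\tag{2}
$$
Put $\Lambda=2\sum_{m\ge1}\lambda(m)$.

A function $g\in\mathcal G_{s,e}$ ignores the gap between $s$ and $e$. Of what an observer learns about $g$ between these two times, at most a fraction $\lambda(m)^2$ is learned $m$ or more steps before $e$. By orthogonality of the $\Delta_j$, the sequence $\lambda$ is nonincreasing. It vanishes for $m\ge n$.

For a Markov chain with transition kernels $P_{j,j+m}$, let
$$
\delta(m)=\sup_j\sup_{x,y}\mathrm{TV}\big(P_{j,j+m}(x,\cdot),P_{j,j+m}(y,\cdot)\big).
$$
For a homogeneous kernel $P$ with stationary law $\pi$, let $T_{\rm mix}$ be the least $t\ge1$ with $\sup_x\mathrm{TV}(P^t(x,\cdot),\pi)\le1/4$, or $\infty$ if there is none.

**Proposition 1.**

*(a) Every Markov chain, possibly inhomogeneous and with any initial law, satisfies $\lambda(m)^2\le\delta(m)$. For a homogeneous chain, $1+\Lambda\le7T_{\rm mix}$.*

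*(b) If $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+\ell}$ are independent for every $j$, then $\Lambda\le2(\ell-1)$.*

*(c) For $0<a<1$, the stationary Gaussian autoregression $X_i=aX_{i-1}+\sqrt{1-a^2}\,\epsilon_i$, with i.i.d. $\epsilon_i\sim N(0,I_d)$, satisfies $\Lambda\le2a/(1-a)$ in every dimension.*

These cases cover the example processes of Nakul et al. (2026). The autoregression has $T_{\rm mix}=\infty$, and they study it only by simulation.

**Remark 1 (Hidden states).** Suppose $X_i=\psi(Z_i)$. A function of $X_A$ is then a function of $Z_A$, and $\mathbb E\operatorname{Var}(h\mid Z_A)\le\mathbb E\operatorname{Var}(h\mid X_A)$. Theorems 1 and 3 therefore pass from $Z^n$ to $X^n$, with the coefficients of $Z^n$. In particular, they apply to hidden Markov models.

## 3 Methodology and general theory

### 3.1 Failure of the classical approaches

Deleting one point is not enough. If every observation is recorded twice in a row, then $J_1(h)=0$ for all $h$.

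The usual remedy is to choose windows so long that their interior is nearly independent of both endpoints. The mixing time does not control this length. Consider the sticky chain on $[k]$, which at each step stays put with probability $1/2$ and otherwise draws a uniform state. It has $T_{\rm mix}\le2$. Yet for fixed $s<e$, given $X_s=X_e$, the path between them is constant with probability tending to one as $k\to\infty$.

Definition 1 avoids this difficulty because it conditions only on the past.

### 3.2 The general upper bound

**Theorem 1.** *For every sequence $X^n$, every square-integrable $h=h(X^n)$ and every $\tau\ge1$,*
$$
(\tau-\Lambda)\operatorname{Var}(h)\le\sum_{i=2-\tau}^n\mathbb E\operatorname{Var}(h\mid X_{\mathcal I_i}).\tag{3}
$$
*In particular, a homogeneous Markov chain with any initial law satisfies $(\tau-7T_{\rm mix})\operatorname{Var}(h)\le J_\tau(h)$.*

Theorem 1 is proved in Section 5. For independent data $\Lambda=0$, and $\tau=1$ gives exactly (1). In general, dependence costs at most $\Lambda$ positions of each window, whatever the sample size, alphabet or statistic. Equivalently, the Gibbs sampler that resamples a uniformly chosen window has spectral gap at least $(\tau-\Lambda)/(n+\tau-1)$.

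The next result shows that the constant is sharp, that exponential $\beta$-mixing would not be a sufficient hypothesis, and that variance cannot be replaced by entropy. Write $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.

**Proposition 2.**

*(a) For the autoregression with $d=1$ and $h=\sum_iX_i$,*
$$
\lim_{n\to\infty}\frac{J_\tau(h)}{\operatorname{Var}(h)}=\tau-\frac{2a}{1-a}\cdot\frac{1-a^\tau}{1+a^{\tau+1}}.
$$
*Hence no number below $2a/(1-a)$ can replace $\Lambda$ in (3) for all $n$ and $\tau$.*

*(b) There is a stationary, exponentially $\beta$-mixing Markov chain such that, for every $\tau$, some statistic has $J_\tau(h)=0<\operatorname{Var}(h)$.*

*(c) For no $\tau$ and $C$ does $\operatorname{Ent}(h)\le C\sum_i\mathbb E\operatorname{Ent}(h\mid X_{\mathcal I_i})$ hold for all $n$, all $h\ge0$ and all stationary finite chains with $T_{\rm mix}\le2$.*

### 3.3 A converse for every chain

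Let $P$ be a Markov kernel with a stationary law. Define $\tau_{\rm ES}(P)$ as the least $\tau$ such that
$$
\operatorname{Var}(h)\le\frac2\tau J_\tau(h)
$$
for all $n$, all initial laws and all square-integrable $h$. Set $\tau_{\rm ES}(P)=\infty$ if there is no such $\tau$.

**Theorem 2.** *For every such kernel,*
$$
\frac{T_{\rm mix}}{31}\le\tau_{\rm ES}(P)\le14\,T_{\rm mix}.
$$
*Moreover, $T_{\rm mix}<\infty$ if and only if there are finite $C$ and $\tau$ such that $\operatorname{Var}(h)\le CJ_\tau(h)$ for all $n$, initial laws and $h$.*

The proof is in Appendix A.1. The lower bound holds for each kernel separately, and it needs no reversibility.

### 3.4 Decoupling in time and in space

For a measurable set $C$ of states, the *trace* of $X^n$ on $C$ is the sequence obtained by replacing each $X_i\notin C$ with a blank symbol.

**Theorem 3.** *All functions below are square-integrable, and all families are finite.*

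*(a) If $A,B\subseteq[n]$ satisfy $|i-j|\ge m\ge1$ for all $i\in A$ and $j\in B$, then*
$$
|\operatorname{Cov}(g(X_A),g'(X_B))|\le2\lambda(m)\sqrt{\operatorname{Var}(g)\operatorname{Var}(g')}.
$$

*(b) If $g_k$ is a function of $X_{A_k}$, and each index lies in at most $\kappa$ of the sets $A_k$, then*
$$
\operatorname{Var}\Big(\sum_kg_k\Big)\le\kappa(1+\Lambda)\sum_k\operatorname{Var}(g_k).
$$

*(c) Let $X^n$ be a Markov chain. If $Y_k$ is a function of its trace on $C_k$, and each state lies in at most $\kappa$ of the sets $C_k$, then*
$$
\operatorname{Var}\Big(\sum_kY_k\Big)\le16\kappa(1+\Lambda)\sum_k\operatorname{Var}(Y_k).
$$

The proof is in Appendix A.2. Part (b) extends the variance drop inequality for independent variables (Madiman and Barron, 2007). The sum in Proposition 2(a) attains its constant in the limit.

Part (c) replaces Poissonization, which makes the traces of an i.i.d. sample on disjoint sets independent. For a Markov chain, one may bound variances as though those traces were independent, at the price of a factor $O(T_{\rm mix})$.

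## 4 Consequences for specific functionals

### 4.1 The block jackknife

Let $h_i$ be any version of the statistic recomputed from $X_{\mathcal I_i}$, and set
$$
\widehat V_\tau=\frac1\tau\sum_{i=2-\tau}^n(h-h_i)^2 .
$$
Up to a normalization $1+O(\tau/n)$, this is Künsch's estimator, centered at the full-sample value and with the truncated end windows included. Since $\tau\,\mathbb E\widehat V_\tau\ge J_\tau(h)$, Theorem 1 gives the following.

**Corollary 1.** *Every square-integrable statistic satisfies $\mathbb E\widehat V_\tau\ge(1-\Lambda/\tau)\operatorname{Var}(h)$.*

No smoothness, symmetry or stationarity is required. Park and Wager (2026) use the same passage from a Poincaré inequality to a conservative jackknife for randomized experiments.

### 4.2 Interlaced correlations

For a process $(X_i)_{i\in\mathbb Z}$, let $\phi(m)$ be the supremum of $|\mathbb P(F\mid E)-\mathbb P(F)|$ over all $j$, all $E\in\sigma(X_i:i\le j)$ of positive probability, and all $F\in\sigma(X_i:i\ge j+m)$. Let $\rho^*(m)$ be the supremum of the correlation between functions of $X_A$ and $X_B$, over sets $A,B\subset\mathbb Z$ at distance at least $m$. The sets may be interlaced.

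Bradley (1997) proved that $\rho^*(m)\to0$ for Markov chains satisfying the lower $\psi$-mixing condition. He later showed that ordinary $\rho$-mixing is not enough (Bradley, 2001). Question 5 of Bradley (2005) asks whether $\phi(m)\to0$ is enough. We know of no earlier answer.

**Corollary 2.** *Every Markov chain, stationary or not, satisfies $\rho^*(m)\le2\sqrt{2\phi(m)}$. Thus every $\phi$-mixing Markov chain is $\rho^*$-mixing.*

The proof is in Appendix A.3.

### 4.3 U-statistics and occupancy counts

Let $U=\binom nr^{-1}\sum_{|A|=r}g(X_A)$. Theorem 3(b), with $\kappa=\binom{n-1}{r-1}$, gives
$$
\operatorname{Var}(U)\le(1+\Lambda)\,\frac rn\cdot\binom nr^{-1}\sum_{|A|=r}\operatorname{Var}\big(g(X_A)\big).
$$
This is the bound of Hoeffding (1948), multiplied by a factor that does not depend on the order $r$. The bounds of Fort et al. (2012) allow more slowly mixing chains and exploit degeneracy, but their constants grow factorially in $r$.

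Next, take a Markov chain on a countable alphabet. Let $\Phi$ be the number of symbols whose count lies in a given set of positive integers, for example the number of singletons or of distinct symbols. Theorem 3(c), applied to one indicator per symbol, and bounded convergence give
$$
\operatorname{Var}(\Phi)\le112\,T_{\rm mix}\,\mathbb E\Phi .
$$

### 4.4 Next-token functionals

Let $X^{n+1}$ be stationary, and let $f(x;S)\in[0,1]$ be a function of a point and a multiset. The estimand and estimator of Nakul et al. (2026) are
$$
\theta=\mathbb Ef(X_{n+1};X_{[n]}),\qquad
\widehat\theta=\frac1n\sum_{j=1}^nf(X_j;X_{\mathcal I_j}),
$$
with windows of length $\tau<n$. Let $\beta(m)$ be the maximum over $j$ of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+m}$ and the product of their laws. The bias argument of that paper, recalled in Appendix A.4, gives
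$$
|\mathbb E\widehat\theta-\theta|\le b:=2\beta(\tau)+\frac\tau n+r_f,
\qquad
r_f=\frac1n\sum_{i=1}^n\big|\theta-\mathbb Ef(X_{n+1};X_{\mathcal I_i})\big|.\tag{4}
$$

Now apply Theorem 1 with windows $W$ of length $\sigma=\lfloor2\Lambda\rfloor+1$, including the truncated ones. For any statistics $\widehat\theta_W$ computed without $X_W$,
$$
\mathbb E(\widehat\theta-\theta)^2\le b^2+\frac2\sigma\sum_W\mathbb E(\widehat\theta-\widehat\theta_W)^2.\tag{5}
$$
If $\sigma\le n$ and each $\|\widehat\theta-\widehat\theta_W\|$ is at most $B\sigma/n$, then the last term is at most $8B^2(1+\Lambda)/n$. Stability in mean square therefore replaces bounded differences. We give two illustrations, both proved in Appendix A.4.

**Corollary 3 (Count surprise).** *Let $X^{n+1}$ be a stationary Markov chain on a countable alphabet, and let $\theta$ be the probability that $X_{n+1}$ occurs at most $\zeta$ times in $X^n$. Suppose $u=(\zeta+1)T_{\rm mix}/n\le1/2$, and take $\tau=T_{\rm mix}\lceil\log_2(1/u)\rceil$. Then*
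$$
\mathbb E(\widehat\theta-\theta)^2\lesssim\theta u+u^2\log^2(1/u)\lesssim\frac{(\zeta+1)T_{\rm mix}}n.
$$

This is the linear dependence on $\zeta$ that Nakul et al. (2026) ask for. The first bound also gives small relative error whenever $\theta\gg u\log(1/u)$.

For the second illustration, let $\gamma_d$ be the least number of cones that cover $\mathbb R^d$ when any two nonzero vectors in one cone must form an angle below $\pi/3$.

**Corollary 4 (Nearest-neighbor test error).** *Consider a stationary sequence of labeled points in $\mathbb R^d$ whose pairwise distances are almost surely positive and distinct. Let $\theta$ be the test error of the $k$-nearest-neighbor rule. For $\tau\le n-k$,*
$$
\mathbb E(\widehat\theta-\theta)^2\le\Big(2\beta(\tau)+\frac{(k+1)\tau}n\Big)^2+\frac{4\gamma_d(k+1)(k+\tau)(1+\Lambda)}n.
$$

For fixed $d$ and $k$, this is $O(1/n)$ for Gaussian moving averages and $O(\log n/n)$ for Gaussian autoregressions, with suitable $\tau$. The constant $\gamma_d$ is exponential in $d$.

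## 5 Proof of Theorem 1

We compare the martingale increments of $h$ with those of a function that ignores a window. Inside the window, the increments of that function concentrate near the right end, so it can cancel only a limited part of $h$. Absorbing error terms back into a martingale decomposition is an idea from Lu and Yau (1993). Our one-sided use of it was prompted by the constrained Poincaré inequality of Martinelli and Toninelli (2019) for product measures.

**Choosing weights.** Write $\lambda_m=\lambda(m)$, and set
$$
S=\sum_{m\ge0}\lambda_m=1+\frac\Lambda2,\qquad w_m=\frac{1+\Lambda}S\,\lambda_m .
$$
Then $\sum_{m\ge0}w_m=1+\Lambda$. We use the convention $0/0=0$.

**Lemma 1.** *Let $g\in\mathcal G_{s,e}$. Then $\Delta_jg=0$ for each $j\in(s,e]$ with $w_{e-j}=0$, and*
$$
\sum_{j=s+1}^e\frac{\|\Delta_jg\|^2}{w_{e-j}}\le\sum_{j=s+1}^e\|\Delta_jg\|^2 .
$$

*Proof.* Let $t_m=\sum_{s<j\le e-m}\|\Delta_jg\|^2$. By (2) and orthogonality, $t_m\le\lambda_m^2t_0$ for all $m\ge0$. Let $M$ be the last index with $\lambda_M>0$. Then $t_{M+1}=0$, which proves the first claim.

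Since $1/\lambda_m$ is nondecreasing, summation by parts gives
$$
\sum_{m=0}^M\frac{t_m-t_{m+1}}{\lambda_m}
=t_0+\sum_{m=1}^Mt_m\Big(\frac1{\lambda_m}-\frac1{\lambda_{m-1}}\Big)
\le t_0\Big(S-\sum_{m=1}^M\frac{\lambda_m^2}{\lambda_{m-1}}\Big).
$$
By Cauchy–Schwarz,
$$
(S-1)^2=\Big(\sum_{m=1}^M\lambda_m\Big)^2\le S\sum_{m=1}^M\frac{\lambda_m^2}{\lambda_{m-1}}.
$$
Hence $\sum_{m=0}^M(t_m-t_{m+1})/\lambda_m\le t_0(2S-1)/S=t_0(1+\Lambda)/S$. Dividing by $(1+\Lambda)/S$ proves the lemma. ∎

**Bounding one window.** Let $g\in\mathcal G_{s,e}$, $j\in(s,e]$ and $w=w_{e-j}$. The inequality $2\langle x,y\rangle\le w\|x\|^2+\|y\|^2/w$ gives
$$
\|\Delta_j(h-g)\|^2\ge(1-w)\|\Delta_jh\|^2+\|\Delta_jg\|^2-\frac{\|\Delta_jg\|^2}w .
$$
This also holds when $w=0$, since then $\Delta_jg=0$. Sum over $j\in(s,e]$. By Lemma 1 the terms in $g$ have a nonnegative total, so
$$
\|(\mathbb E_e-\mathbb E_s)(h-g)\|^2\ge\sum_{j=s+1}^e(1-w_{e-j})\|\Delta_jh\|^2.\tag{6}
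$$

**Sliding the window.** For each $i\in\mathbb Z$, choose $g_i\in\mathcal G_{i-1,i+\tau}$ and apply (6) with $s=i-1$ and $e=i+\tau$. For fixed $j$, the difference $e-j$ takes each of the values $0,\dots,\tau$ once as $i$ varies. After summing over $i$, the coefficient of $\|\Delta_jh\|^2$ is therefore
$$
\sum_{m=0}^\tau(1-w_m)\ge\tau+1-(1+\Lambda)=\tau-\Lambda .
$$
It follows that
$$
(\tau-\Lambda)\operatorname{Var}(h)\le\sum_{i\in\mathbb Z}\|(\mathbb E_{i+\tau}-\mathbb E_{i-1})(h-g_i)\|^2.\tag{7}
$$
Take $g_i=\mathbb E[h\mid X_{\mathcal I_i}]$. The $i$th term is at most $\|h-g_i\|^2=\mathbb E\operatorname{Var}(h\mid X_{\mathcal I_i})$, which vanishes when $\mathcal D_i$ is empty. This proves (3).

**Bounding the coefficient.** It remains to prove Proposition 1. We use the following known contraction property (see Cohen et al., 1993). What matters is that it holds for every law of $U$.

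**Lemma 2.** *Suppose $V$ has conditional law $K(U,\cdot)$ given $U$, and $\mathrm{TV}(K(x,\cdot),K(y,\cdot))\le\delta$ for all $x,y$. Then $\operatorname{Var}(\mathbb E[G(V)\mid U])\le\delta\operatorname{Var}(G(V))$ for every square-integrable $G$.*

*Proof.* Regard $K$ as the operator $G\mapsto\mathbb E[G(V)\mid U]$ on centered functions. Its adjoint is $K^*v=\mathbb E[v(U)\mid V]$, and $R=KK^*$ is positive and self-adjoint. The operator $K^*$ does not increase oscillation, while $K$ multiplies it by at most $\delta$. For bounded centered $v$ with $\|v\|=1$, Jensen's inequality for the spectral measure gives
$$
\langle v,Rv\rangle^k\le\langle v,R^kv\rangle\le\delta^k\operatorname{osc}(v).
$$
Taking $k$th roots and letting $k\to\infty$ yields $\|K^*v\|^2\le\delta$. By density and duality, $\|K\|^2\le\delta$. ∎

*Proof of Proposition 1.* In (2) we may assume $0\le s<e-m$ and $e\le n$. In all other cases, either the left side vanishes or $s$ can be replaced by $0$.

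(a) Since $g$ ignores the indices strictly between $s$ and $e$, the Markov property gives
$$
\mathbb E_eg=G(X_1,\dots,X_s,X_e)
$$
for some function $G$. Condition on $\mathcal F_s$, and apply Lemma 2 with $U=X_{e-m}$, $V=X_e$ and $K=P_{e-m,e}$. This yields
$$
\operatorname{Var}(\mathbb E_{e-m}g\mid\mathcal F_s)\le\delta(m)\operatorname{Var}(\mathbb E_eg\mid\mathcal F_s).
$$
Taking expectations proves $\lambda(m)^2\le\delta(m)$. For a homogeneous chain, $\delta$ is submultiplicative and $\delta(T_{\rm mix})\le1/2$. Hence $\delta(m)\le2^{-\lfloor m/T_{\rm mix}\rfloor}$, and
$$
1+\Lambda\le2\sum_{m\ge0}\lambda(m)\le\frac{2T_{\rm mix}}{1-2^{-1/2}}\le7T_{\rm mix}.
$$

(b) For $m\ge\ell$, the variables $(X_i)_{i\ge e}$ are independent of $\mathcal F_{e-m}$. Thus $\mathbb E_{e-m}g=\mathbb E_sg$ and $\lambda(m)=0$.

(c) Given $\mathcal F_s$, the coordinates of $(X_{e-m},X_e)$ form $d$ independent Gaussian pairs. Each has correlation $a^m\sqrt{v_{e-m}/v_e}\le a^m$, where $v_t=1-a^{2(t-s)}$ if $s\ge1$ and $v_t=1$ if $s=0$. The maximal correlation of a Gaussian pair is its absolute correlation (Gebelein, 1941). For independent pairs taken together, it is the largest of the individual values (Witsenhausen, 1975). The argument in (a) therefore applies with $a^{2m}$ in place of $\delta(m)$, and $\lambda(m)\le a^m$. ∎

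This completes the proof of Theorem 1.

## 6 Discussion

Deleting windows restores the Efron–Stein inequality under dependence. For Markov chains started from arbitrary laws, the required window length is of the order of the mixing time, both as an upper and as a lower bound.

Three questions remain. First, we do not know whether every process that is Martonizable in the sense of Nakul et al. (2026) satisfies an inequality at one window length. Our bounds on $\Lambda$ cover their examples but not that whole class. Second, Corollary 2 does not address the same question for non-Markov processes (Bradley, 2005, Question 2). Third, Proposition 2(c) rules out the usual entropy route from Efron–Stein to tail bounds, and the sharp $L^p$ form of (3) is still to be found.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

The upper bound is Theorem 1 with $\tau=14T_{\rm mix}$. For the converse, suppose that $\operatorname{Var}(h)\le(B/\tau)J_\tau(h)$ for all $n$, initial laws and $h$.

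Fix states $x,y$, a measurable set $C$ and an integer $K\ge2$. Put $m=(K-1)\tau$ and $n=m+1$, and let $X_1$ be uniform on $\{x,y\}$. Define
$$
h=\frac1K\sum_{k=0}^{K-1}P^{\,m-k\tau}(X_{1+k\tau},C).
$$
Since $\mathbb E[h\mid X_1]=P^m(X_1,C)$,
$$
\operatorname{Var}(h)\ge\tfrac14\big(P^m(x,C)-P^m(y,C)\big)^2 .
$$
A window contains at most one of the times $1+k\tau$, and exactly $K\tau$ windows contain one. Given the observations outside such a window, $h$ lies in an interval of length $1/K$. Hence $J_\tau(h)\le K\tau/(4K^2)$.

Taking the supremum over $x,y,C$ gives
$$
\delta\big((K-1)\tau\big)^2\le B/K .
$$
Stationarity of $\pi$ implies $\mathrm{TV}(P^m(x,\cdot),\pi)\le\delta(m)$. Thus $T_{\rm mix}\le(K-1)\tau$ whenever $K\ge16B$. This is finite for every $B$, and it equals $31\tau$ for $B=2$ and $K=32$. ∎

### A.2 Proof of Theorem 3

For nonempty $A\subseteq[n]$, let $d(j,A)=\min\{i-j:i\in A,\ i\ge j\}$, with $d(j,A)=\infty$ if $j>\max A$. Set $w_\infty=0$. Split $\{1,\dots,\max A\}$ into the intervals $(s,e]$ between consecutive elements of $A\cup\{0\}$.

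A function $g$ of $X_A$ belongs to $\mathcal G_{s,e}$ for each of these intervals, and $d(j,A)=e-j$ for $j\in(s,e]$. Also $\Delta_jg=0$ for $j>\max A$. Summing the square of (2), and separately Lemma 1, over the intervals gives
$$
\sum_{j:\,d(j,A)\ge m}\|\Delta_jg\|^2\le\lambda(m)^2\operatorname{Var}(g),
\qquad
\sum_{j=1}^n\frac{\|\Delta_jg\|^2}{w_{d(j,A)}}\le\operatorname{Var}(g).\tag{8}
$$

**Part (a).** No $j$ has both $d(j,A)<m$ and $d(j,B)<m$, because $\{j,\dots,j+m-1\}$ cannot meet both sets. Therefore
$$
|\operatorname{Cov}(g,g')|\le\sum_{j:\,d(j,A)\ge m}\|\Delta_jg\|\,\|\Delta_jg'\|+\sum_{j:\,d(j,B)\ge m}\|\Delta_jg\|\,\|\Delta_jg'\|.
$$
By Cauchy–Schwarz and (8), each sum is at most $\lambda(m)\sqrt{\operatorname{Var}(g)\operatorname{Var}(g')}$.

**Part (b).** For fixed $j$ and $m$, at most $\kappa$ sets satisfy $d(j,A_k)=m$, since each of them contains $j+m$. Hence $\sum_kw_{d(j,A_k)}\le\kappa(1+\Lambda)$. Cauchy–Schwarz gives
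$$
\Big\|\sum_k\Delta_jg_k\Big\|^2\le\kappa(1+\Lambda)\sum_k\frac{\|\Delta_jg_k\|^2}{w_{d(j,A_k)}}.
$$
Sum over $j$ and use (8).

**Part (c).** We need an elementary fact.

**Lemma 3.** *Suppose each $U_k$ is constant outside an event $B_k$, and $\sum_k\mathbf 1_{B_k}\le M$. Then $\operatorname{Var}(\sum_kU_k)\le4M\sum_k\operatorname{Var}(U_k)$.*

*Proof.* Center the $U_k$. Let $c_k$ be the value of $U_k$ outside $B_k$, and put $p_k=\mathbb P(B_k)$ and $v_k=\operatorname{Var}(U_k)$. Since $c_k(1-p_k)=-\mathbb E[U_k\mathbf 1_{B_k}]$, Cauchy–Schwarz gives
$$
c_k^2(1-p_k)^2\le p_k\big(v_k-c_k^2(1-p_k)\big).
$$
This rearranges to $\|U_k\mathbf 1_{B_k^c}\|^2\le p_kv_k$. As $\sum_kp_k\le M$,
$$
\Big\|\sum_kU_k\mathbf 1_{B_k^c}\Big\|\le\sum_k\sqrt{p_kv_k}\le\Big(M\sum_kv_k\Big)^{1/2}.
$$
The same bound holds for $\|\sum_kU_k\mathbf 1_{B_k}\|$, because that sum has at most $M$ nonzero terms at each point. Add the two bounds and square. ∎

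By truncation, assume that the $Y_k$ are bounded functions of the traces. Put $h=\sum_kY_k$. Let $\mathcal H_i$ be generated by $\mathcal F_{i-1}$ together with $X_{i+\tau}$, where the latter is omitted if $i+\tau\notin[n]$. Then $\mathcal F_{i-1}\subseteq\mathcal H_i\subseteq\mathcal F_{i+\tau}$. Taking $g_i=\mathbb E[h\mid\mathcal H_i]\in\mathcal G_{i-1,i+\tau}$ in (7) gives
$$
(\tau-\Lambda)\operatorname{Var}(h)\le\sum_i\mathbb E\operatorname{Var}(\mathbb E_{i+\tau}h\mid\mathcal H_i).\tag{9}
$$

Fix $i$. Let $U_k=\mathbb E_{i+\tau}Y_k$, and let $B_k$ be the event that the chain visits $C_k$ during $\mathcal D_i$. Then $\sum_k\mathbf 1_{B_k}\le\kappa\tau$.

By the Markov property, $U_k$ is a function of the trace on $C_k$ before time $i+\tau$ and of $X_{i+\tau}$, if present. Outside $B_k$, this trace is blank throughout $\mathcal D_i$, so $U_k$ agrees there with an $\mathcal H_i$-measurable variable. Lemma 3 thus applies conditionally on $\mathcal H_i$, and
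$$
\mathbb E\operatorname{Var}(\mathbb E_{i+\tau}h\mid\mathcal H_i)
\le4\kappa\tau\sum_k\mathbb E\operatorname{Var}(U_k\mid\mathcal H_i)
\le4\kappa\tau\sum_k\sum_{j=i}^{i+\tau}\|\Delta_jY_k\|^2 .
$$
The last step uses $\mathcal F_{i-1}\subseteq\mathcal H_i$. Substituting into (9),
$$
(\tau-\Lambda)\operatorname{Var}(h)\le4\kappa\tau(\tau+1)\sum_k\operatorname{Var}(Y_k).
$$
Choose $\tau=\lfloor2\Lambda\rfloor+1$, so that $\tau-\Lambda\ge\tau/2$ and $\tau+1\le2(1+\Lambda)$. ∎

### A.3 Proof of Corollary 2

Let $\mu_j$ be the law of $X_j$, and let $K_j$ be a regular conditional law of $X_{j+m}$ given $X_j$. For each measurable $C$, the definition of $\phi(m)$ gives $|K_j(x,C)-\mu_{j+m}(C)|\le\phi(m)$ for $\mu_j$-almost every $x$. Apply this to a countable algebra that generates the Borel sets. It follows that $\mathrm{TV}(K_j(x,\cdot),\mu_{j+m})\le\phi(m)$ outside a null set.

On that null set, redefine $K_j(x,\cdot)=\mu_{j+m}$. Any two rows of $K_j$ are now within $2\phi(m)$ of each other. The proof of Proposition 1(a) works with any version of the conditional law, so every finite stretch of the chain has $\lambda(m)^2\le2\phi(m)$.

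Theorem 3(a) now gives the claim for finite $A$ and $B$. The general case follows because functions of finitely many coordinates are dense in $L^2(\sigma(X_A))$ and in $L^2(\sigma(X_B))$. ∎

### A.4 Proofs for Section 4.4

**The bias bound (4).** This is the switching argument of Barber and Pananjady (2025), as used by Nakul et al. (2026). For $j\le n-\tau$, put $i=n-j-\tau+2$. Compare the two pairs of segments
$$
\big((X_1,\dots,X_j),\ (X_{j+\tau},\dots,X_n)\big)
\quad\text{and}\quad
\big((X_{i+\tau},\dots,X_{n+1}),\ (X_1,\dots,X_{i-1})\big).
$$
Corresponding segments have equal lengths. By stationarity, the laws of both pairs are within $\beta(\tau)$ of the same product law. Hence
$$
|\mathbb Ef(X_j;X_{\mathcal I_j})-\mathbb Ef(X_{n+1};X_{\mathcal I_i})|\le2\beta(\tau).
$$
The map $j\mapsto i$ is injective into $[n]$, and the remaining $\tau$ indices $j$ contribute at most $\tau/n$. Averaging proves (4).

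**Corollary 3.** Write $n\widehat\theta=\sum_xY_x$, where $Y_x$ counts the indices $j$ such that $X_j=x$ and $x$ occurs at most $\zeta$ times in $X_{\mathcal I_j}$. Each $Y_x$ is a function of the trace on $\{x\}$. Since $\mathcal I_j$ contains all earlier indices, only the first $\zeta+1$ visits to $x$ can contribute. Thus $\operatorname{Var}(Y_x)\le(\zeta+1)\mathbb EY_x$. Theorem 3(c) and bounded convergence give
$$
\operatorname{Var}(\widehat\theta)\le112\,u\,\mathbb E\widehat\theta\le112\,u(\theta+b).
$$
Deleting $\mathcal D_i$ changes the score of $X_{n+1}$ only if $\mathcal D_i$ contains one of the first $\zeta+1$ visits to that symbol. So $r_f\le(\zeta+1)\tau/n$. Also $\beta(\tau)\le\delta(\tau)\le u$. Therefore $b\lesssim u\log(1/u)$, and the claim follows. ∎

**Corollary 4.** Let $X_j$ denote the location of the $j$th point. Call $l$ a neighbor of $j$ if $l\in\mathcal I_j$ and $X_l$ is among the $k$ points of $X_{\mathcal I_j}$ nearest to $X_j$.

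We first bound the number of $j$ that have a given neighbor $l$, using the cone argument of Stone (1977). Place the $\gamma_d$ cones at $X_l$. Among such indices $j$ with $X_j$ in one cone, choose the one farthest from $X_l$. The points of all the others are closer to $X_j$ than $X_l$ is. At most $k-1$ of their indices lie in $\mathcal I_j$, and at most $\tau-1$ lie in $\mathcal D_j$. Thus $l$ is a neighbor of at most $\gamma_d(k+\tau-1)$ indices.

In (5), let $\widehat\theta_W$ omit the terms $j\in W$ and train each remaining term on $\mathcal I_j\setminus W$, keeping the factor $1/n$. Use any loss in $[0,1]$ if fewer than $k$ training points remain. Then $|\widehat\theta-\widehat\theta_W|\le R_W/n$, where $R_W$ counts the indices that lie in $W$ or have a neighbor in $W$. We have
$$
R_W\le\sigma\gamma_d(k+\tau),\qquad\sum_WR_W\le\sigma(k+1)n .
$$
The last term of (5) is therefore at most $2\sigma\gamma_d(k+1)(k+\tau)/n$, and $\sigma\le2(1+\Lambda)$. Finally, at most $k\tau$ windows $\mathcal D_i$ contain one of the $k$ points nearest to $X_{n+1}$, so $r_f\le k\tau/n$. ∎

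### A.5 Proof of Proposition 2

**(a)** We have $\operatorname{Var}(h)/n\to v:=(1+a)/(1-a)$. For $2\le i\le n-\tau$, the window given its complement is Gaussian with a tridiagonal precision matrix $Q$. The diagonal entries of $Q$ are $(1+a^2)/(1-a^2)$, and the entries next to the diagonal are $-a/(1-a^2)$. The solution of $Qz=\mathbf 1$ is
$$
z_k=v\Big(1-\frac{a^k+a^{\tau+1-k}}{1+a^{\tau+1}}\Big),
$$
since this expression satisfies the recursion and vanishes at $k=0$ and $k=\tau+1$. Hence
$$
\operatorname{Var}(h\mid X_{\mathcal I_i})=\sum_{k=1}^\tau z_k=v\Big(\tau-\frac{2a}{1-a}\cdot\frac{1-a^\tau}{1+a^{\tau+1}}\Big).
$$
The other $2\tau$ windows contribute at most $\tau^2$ each. Letting $n\to\infty$ gives the formula, and letting $\tau\to\infty$ gives sharpness.

**(b)** Mark each integer independently with probability $1/2$. Let $X_t$ record the distance to the last mark at or before $t$ and the distance to the first mark after $t$. This is a stationary Markov chain. Outside an event of probability $O(2^{-m/2})$, the sequences $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$ are determined by the marks on opposite sides of $m/2$. So $\beta(m)=O(2^{-m/2})$.

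Take $n=\tau+1$, and let $h$ indicate that $1$ and $n+1$ are consecutive marks. Then $h$ is a function of $X_1$ alone, and also a function of $X_n$ alone. No window contains both indices, so $J_\tau(h)=0$, while $\operatorname{Var}(h)>0$.

**(c)** Take the stationary sticky chain on $[k]$, with $n>\tau$ and $h=\mathbf 1\{X_1=\dots=X_n\}$. Put $q=(1+1/k)/2$ and $p=\mathbb Eh=q^{n-1}$. Let $p_i$ be the probability that $h=1$ given that all observations outside $\mathcal D_i$ equal a fixed state. Then
$$
\operatorname{Ent}(h)=p\log(1/p),\qquad\mathbb E\operatorname{Ent}(h\mid X_{\mathcal I_i})=p\log(1/p_i).
$$
For $2\le i\le n-\tau$,
$$
p_i=\frac{q^{\tau+1}}{2^{-\tau-1}+(1-2^{-\tau-1})/k}\longrightarrow1\qquad(k\to\infty).
$$
For the other $2\tau$ windows, reversibility gives $p_i=q^{|\mathcal D_i|}\ge2^{-\tau}$. Letting $k\to\infty$ in the proposed inequality therefore forces $n-1\le2C\tau^2$, which fails for large $n$. ∎
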